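\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\qset}{\mathcal Q}
\newcommand{\states}{\mathcal X}
\newcommand{\lowQ}{\underline Q}

\begin{document}
\title{A short proof of the normal cone error bound for imprecise continuous-time Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the normal cone error bound}
\institute{}
\maketitle

\begin{abstract}
Lower expectations for an imprecise Markov chain in continuous time solve a non-linear version of the Kolmogorov backward equation. \v{S}kulj's normal cone method approximates the solution by a matrix exponential. His main theorem bounds the error on a whole interval, provided that the Taylor sums of the exponential at the end-point lie near certain normal cones.

We give a short, self-contained proof of this theorem. It uses only a geometric series and the sign of a derivative at a maximum. The same argument gives a smaller bound, which has no exponential factor and whose constant is optimal.

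\keywords{Imprecise Markov chain \and Normal cone \and Error bound \and Maximum principle.}
\end{abstract}

\section{Introduction}

An imprecise Markov chain in continuous time is described by a set $\qset$ of transition rate matrices. Computing with it means solving the equation $h_t'=\lowQ h_t$, where $\lowQ$ is the lower envelope of $\qset$. Grid methods \cite{erreygers,krak} do this by solving a linear program at each of many time points. \v{S}kulj \cite{skulj15,skulj20} instead keeps one minimizing matrix $Q$ over an interval $[0,T]$ and uses $e^{tQ}h$ as the approximation.

The method is justified by Theorem~3 of \cite{skulj20}. If all partial sums of the series for $e^{TQ}h$ are within $\varepsilon$ of the normal cones of the rows of $Q$, then
\begin{equation}\label{eq-original}
\|e^{tQ}h-h_t\|\leqslant\bigl(e^{\|\qset\|t}-1\bigr)\frac{\iota(\qset)}{\|\qset\|}\,\varepsilon
\leqslant 2\bigl(e^{\|\qset\|t}-1\bigr)\varepsilon
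\qquad(0\leqslant t\leqslant T),
\end{equation}
where $\iota(\qset)$ is the diameter of $\qset$. The original proof is the only one we know of. It starts from a lemma on partial sums quoted from \cite{skulj15}, and uses it to carry a decomposition into a cone part and a remainder from time $T$ to all earlier times (Theorem~1 of \cite{skulj20}). Superadditivity of $\lowQ$ turns this decomposition into a bound on $Q-\lowQ$ along the approximation (Theorem~2). A Lipschitz estimate for $\lowQ$ (Proposition~4) then leads to a differential inequality for the norm of the error, which is solved by a Gronwall argument.

Our aim is to prove \eqref{eq-original} directly. We compare $Q$ with one matrix $R\in\qset$ at a time. The hypothesis then becomes a linear inequality, which can simply be summed, so no decomposition at intermediate times is needed. We also examine the error only in a state where it is largest. There the term that would require the Lipschitz estimate is non-positive and can be dropped. This removes the Lipschitz estimate, the differentiation of a norm and the Gronwall argument, and leaves the stronger bound $\iota(\qset)\varepsilon t^2/(2T)$.

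Both tools are classical. The summation is the identity behind Abel's limit theorem \cite[proof of Theorem~8.2]{rudin}. It is an explicit form of \v{S}kulj's observation \cite{skulj15} that partial sums at earlier times are convex combinations of those at the end-point. The argument at a maximum is standard for differential inequalities \cite{walter}. Nendel \cite{nendel} characterizes convex rate operators by the corresponding maximum principle, and a comparison theorem for sets of matrices is proved by discretization in \cite[Theorem~4]{skulj12}. Error bounds without an exponential factor are also known for Markov games \cite{fearnley} and for aggregated precise chains \cite{michel}. Our proofs do not rely on any of these results.

Section~\ref{s-chains} fixes the notation and Section~\ref{s-cones} states the normal cone condition. The whole proof is in Sections~\ref{ss-max} and~\ref{ss-step}, and Section~\ref{ss-cons} derives the other estimates that the method needs. An example in Section~\ref{s-example} shows that the new constant is optimal.

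\section{Imprecise Markov chains in continuous time}\label{s-chains}

\subsection{Transition rate matrices}

Let $\states=\{1,\dots,m\}$ be the set of states. A \emph{gamble} is a vector $f\in\RR^m$, with components $f(k)$. Inequalities between gambles are componentwise, and a real number also stands for the corresponding constant gamble. A \emph{$Q$-matrix} is a real $m\times m$ matrix with non-negative off-diagonal entries and zero row sums. It therefore maps constants to zero. The $k$-th row of a matrix $R$ is written $R_k$.

Throughout, $\qset$ is a non-empty compact set of $Q$-matrices with \emph{separately specified rows}, meaning that it is the product of its sets of rows. We exclude the trivial case $\qset=\{0\}$. In \cite{skulj20} the set is also convex and polyhedral, which we do not need. Let $\lowQ f$ be the componentwise minimum of $Rf$ over $R\in\qset$. Since the rows can be minimized separately,
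\begin{equation}\label{eq-envelope}
\lowQ f\leqslant Rf\quad\text{for all }R\in\qset,\quad\text{with equality for some }R\in\qset .
\end{equation}
Given a gamble $h$, the function to be approximated is the solution of
\begin{equation}\label{eq-backward}
h_t'=\lowQ h_t,\qquad h_0=h,
\end{equation}
where the prime denotes the derivative in $t$.

\subsection{Norms}

We write $\|f\|=\max_k|f(k)|$, use the induced operator norm for matrices, and put
\[
\|f\|_c=\tfrac12(\max f-\min f)=\min_{\mu\in\RR}\|f-\mu\|.
\]
The norm and the \emph{imprecision} of $\qset$ are
\[
\|\qset\|=\max_{R\in\qset}\|R\|,\qquad
\iota=\iota(\qset)=\max_{Q,R\in\qset}\|Q-R\|\leqslant 2\|\qset\|.
\]
Because $(Q-R)f=(Q-R)(f-\mu)$ for every constant $\mu$, we have
\begin{equation}\label{eq-iota}
\|(Q-R)f\|\leqslant\iota\|f\|_c\qquad(Q,R\in\qset).
\end{equation}

\section{Normal cones and the matrix exponential method}\label{s-cones}

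A step of the method selects a length $T>0$ and a matrix $Q\in\qset$ with $Qh=\lowQ h$. The approximation, its error and its partial sums at the end-point are
\[
\hat h_t=e^{tQ}h,\qquad E_t=\|\hat h_t-h_t\|,\qquad s_r=\sum_{n=0}^r\frac{(TQ)^n}{n!}\,h .
\]
The \emph{normal cone} of the $k$-th row of $Q$ is
\[
N_k=\{g\in\RR^m\colon Q_kg\leqslant R_kg\text{ for all }R\in\qset\}.
\]
We say that the step has \emph{tolerance} $\varepsilon\geqslant0$ if
\begin{equation}\label{eq-tolerance}
\text{for all $r\geqslant0$ and $k\in\states$ there is $g\in N_k$ with }\|s_r-g\|_c\leqslant\varepsilon .
\end{equation}

\begin{remark}
The hypothesis in \cite{skulj20} is a special case of \eqref{eq-tolerance}, written in coordinates. For each row $k$ one chooses there a basis of $\RR^m$ consisting of the constant $1$ and gambles $f_i\in N_k$, $i\in J$. These form the columns of a matrix $M_J$. Write $s_r=M_J\alpha_r$, and let $\alpha_r^-$ have entries $\max\{-\alpha_r(i),0\}$ for $i\in J$ and entry $0$ at the constant. The hypothesis is that $\|M_J\alpha_r^-\|_c\leqslant\varepsilon$ for every $r$ and every row. The gamble $g=s_r+M_J\alpha_r^-$ is a constant plus a non-negative combination of the $f_i$. Hence $g\in N_k$, and \eqref{eq-tolerance} holds.
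\end{remark}

\section{Error estimation}

\subsection{The maximum principle}\label{ss-max}

\begin{lemma}\label{lem-max}
Let $w\colon[0,T]\to\RR^m$ be differentiable, with $w_0\leqslant0$. Suppose that for each $t$ there is a $Q$-matrix $R$, which may depend on $t$ in any way, such that $w_t'\leqslant Rw_t$. Then $w_t\leqslant0$ for all $t\in[0,T]$.
\end{lemma}
\begin{proof}
Otherwise $e^{-t}w_t(k)$ attains a positive maximum over $[0,T]\times\states$, at a point $(t,k)$ with $t>0$. Its time derivative there is non-negative, so $w_t'(k)\geqslant w_t(k)>0$. But $w_t(k)$ is the largest component of $w_t$, so
\[
w_t'(k)\leqslant R_kw_t=\sum_{l\neq k}R_{kl}\bigl(w_t(l)-w_t(k)\bigr)\leqslant0,
\]
a contradiction.\qed
\end{proof}

\subsection{The error of a single step}\label{ss-step}

\begin{theorem}\label{thm-main}
Let $Q\in\qset$ satisfy $Qh=\lowQ h$, and let \eqref{eq-tolerance} hold for some $T>0$ and $\varepsilon\geqslant0$. Then
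\begin{equation}\label{eq-main}
0\leqslant\hat h_t-h_t\leqslant\frac{\iota\varepsilon t^2}{2T}\qquad(0\leqslant t\leqslant T).
\end{equation}
In particular, \eqref{eq-original} holds.
\end{theorem}
\begin{proof}
Let $R\in\qset$. For any $r$ and $k$, take $g\in N_k$ as in \eqref{eq-tolerance}. Then \eqref{eq-iota} gives
\[
(Q_k-R_k)s_r\leqslant(Q_k-R_k)(s_r-g)\leqslant\iota\varepsilon .
\]
For $r=0$ we even have $(Q-R)s_0=\lowQ h-Rh\leqslant0$.

Let $0\leqslant t<T$ and $x=t/T$. Multiplying the absolutely convergent series $\hat h_t=\sum_n x^n(TQ)^nh/n!$ by $1/(1-x)=\sum_n x^n$ gives $\sum_r x^rs_r$. Therefore
\begin{equation}\label{eq-residual}
(Q-R)\hat h_t=(1-x)\sum_{r=0}^\infty x^r(Q-R)s_r
\leqslant(1-x)\sum_{r=1}^\infty x^r\iota\varepsilon=\frac{\iota\varepsilon t}{T}.
\end{equation}
By continuity, the resulting bound also holds at $t=T$.

Now put $w_t=\hat h_t-h_t-\iota\varepsilon t^2/(2T)$. Given $t$, use \eqref{eq-envelope} to choose $R\in\qset$ with $Rh_t=\lowQ h_t$. By \eqref{eq-residual},
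\[
w_t'=Q\hat h_t-Rh_t-\frac{\iota\varepsilon t}{T}\leqslant R(\hat h_t-h_t)=Rw_t .
\]
Also $(h_t-\hat h_t)'=\lowQ h_t-Q\hat h_t\leqslant Q(h_t-\hat h_t)$. Both $w_t$ and $h_t-\hat h_t$ vanish at $t=0$, so both are non-positive by Lemma~\ref{lem-max}. This is \eqref{eq-main}.

Finally, \eqref{eq-original} follows from $t^2/(2T)\leqslant t\leqslant(e^{\|\qset\|t}-1)/\|\qset\|$ and $\iota\leqslant2\|\qset\|$.\qed
\end{proof}

\subsection{Consequences for the algorithm}\label{ss-cons}

The algorithm of \cite{skulj20} uses two further facts: the errors of successive steps add up, and a sufficiently short step is always accurate enough. Both follow from the argument above.

\begin{corollary}
Perform steps of lengths $T_1,\dots,T_n$ and tolerances $\varepsilon_1,\dots,\varepsilon_n$, the first starting from $h$ and each later one from the preceding output. Then the last output $\hat h$ satisfies
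\[
0\leqslant\hat h-h_{T_1+\dots+T_n}\leqslant\frac{\iota}{2}\sum_{j=1}^n\varepsilon_jT_j .
\]
\end{corollary}
\begin{proof}
Consider one step, measure time from its beginning, and suppose that $0\leqslant\hat h_0-h_0\leqslant\delta$ for a number $\delta$. Inequality \eqref{eq-residual} does not involve the exact solution, so it remains valid. Lemma~\ref{lem-max} then applies as before to $w_t-\delta$ and to $h_t-\hat h_t$. It gives $0\leqslant\hat h_T-h_T\leqslant\delta+\iota\varepsilon T/2$, and induction finishes the proof.\qed
\end{proof}

\begin{corollary}
Let $Q\in\qset$ satisfy $Qh=\lowQ h$, let $T>0$ be arbitrary and put $y=T\|\qset\|$. Then
\[
E_T\leqslant\|h\|_c\,y(e^y-1)\leqslant2\|h\|_c\bigl(1-e^y(1-y)\bigr).
\]
\end{corollary}
\begin{proof}
For $n\geqslant1$ the matrix $Q^n$ maps constants to zero, so $\|Q^nh\|\leqslant\|\qset\|^n\|h\|_c$. Thus $\|s_r-h\|_c\leqslant\|s_r-h\|\leqslant\|h\|_c(e^y-1)$. As $h$ lies in every $N_k$, condition \eqref{eq-tolerance} holds with $g=h$ and $\varepsilon=\|h\|_c(e^y-1)$. Theorem~\ref{thm-main} gives $E_T\leqslant\iota\varepsilon T/2\leqslant y\varepsilon$, which is the first inequality. For the second,
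\[
y(e^y-1)=\sum_{n\geqslant2}\frac{n\,y^n}{n!}\leqslant\sum_{n\geqslant2}\frac{2(n-1)y^n}{n!}=2\bigl(1-e^y(1-y)\bigr),
\]
as required.\qed
\end{proof}

The larger of these two bounds is the worst-case estimate of \cite[Section~7.3]{skulj20}, obtained there from a second differential inequality.

\section{Example}\label{s-example}

We show that the factor $1/2$ in \eqref{eq-main} cannot be lowered. Let $\qset$ consist of the matrices
\[
R(a)=\begin{pmatrix}-a&a&0\\0&-1&1\\0&0&0\end{pmatrix},\qquad0\leqslant a\leqslant1,
\]
so that $\iota=\|\qset\|=2$. For $h=(0,0,1)$ the product $R(a)h$ does not depend on $a$, and we may take $Q=R(1)$. Differentiation confirms that
\[
\hat h_t=\bigl(1-(1+t)e^{-t},\;1-e^{-t},\;1\bigr),\qquad h_t=\bigl(0,\;1-e^{-t},\;1\bigr).
\]
The normal cones are $N_1=\{g\colon g(2)\leqslant g(1)\}$ and $N_2=N_3=\RR^3$.

Let $0<T\leqslant1$. The numbers $d_r=s_r(2)-s_r(1)$ are the partial sums of the Taylor series of $Te^{-T}$. Its non-zero terms alternate in sign and do not increase in size, so $0\leqslant d_r\leqslant T$. Taking $g=s_r-(0,d_r,0)$ shows that \eqref{eq-tolerance} holds with $\varepsilon=T/2$. Theorem~\ref{thm-main} therefore gives $E_t\leqslant t^2/2$, while the true error is
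\[
E_t=1-(1+t)e^{-t}=\tfrac12t^2+O(t^3).
\]
The ratio of the two tends to $1$ as $t\to0$. At $t=T=0.1$, for instance, the true error is about $0.0047$, the bound \eqref{eq-main} is $0.005$, and the first bound in \eqref{eq-original} is about $0.0111$.

\section{Concluding remarks}

The bound \eqref{eq-main} uses only quantities that the algorithm of \cite{skulj20} already computes, so it can replace \eqref{eq-original} there at no extra cost. It is at most half as large, and it does not contain $\|\qset\|$. The normal cones enter the proof only through the inequalities $(Q-R)s_r\leqslant\iota\varepsilon$ for $R\in\qset$, and any other way of verifying these gives the same guarantee.

\end{document}
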